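# Shallow NN-Baker: Near-Lookup-Table Lower Bounds for One-Hidden-Layer Networks with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal approximation theorems can show that a learning pipeline is able to solve an optimization problem, but they leave the size of the network open. We study this size for the NN-Baker framework of McCarty, Zhao, Sidiropoulos and Wang. It approximates the maximum independent set of unit balls by cutting space into cells, viewing each cell as an image with $k$ pixels, and calling a network with one hidden layer.

Fix a dimension $d\ge2$ and any $\eta>0$, and suppose that the outputs of the network lie in $[0,1]$ and are rounded with a constant margin. We prove unconditionally that, once the two approximation parameters are small enough, the network must have size $2^{k^{1-\eta}}$. A table of all images has size $2^k$. Size may be measured by the total output weight, for monotone bounded activations, or by the width times the largest integer hidden weight, for arbitrary activations. For a fixed approximation ratio, a second hidden layer brings the size down to a polynomial in $k$. We also show that the bound fails if the margin is dropped, or if size ignores the weights.

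## 1 Introduction

A popular way to use machine learning in combinatorial optimization is to keep a classical algorithm and let a neural network perform its most expensive step. The NN-Baker framework [1] is one of the few such designs with a guarantee. Following Baker [2] and Hochbaum and Maass [3], it splits a set of unit balls by a randomly shifted grid with cells of side $\Theta(1/\varepsilon)$. It then records each cell as a binary image with $k$ pixels of diameter $\delta$. Cybenko's theorem [4] supplies a network with one hidden layer that solves the problem on such images. The outcome, Theorem 3.2 of [1], is a $(1+O(\varepsilon),1+O(\delta))$-bi-criteria approximation whose network has a width $N(\varepsilon,\delta,d)$ independent of the input.

No estimate of $N$ is given in [1]. One neuron for each of the $2^k$ images certainly suffices, and there is good reason to expect far fewer. Only $O(\varepsilon^{-d})$ disjoint balls fit in a cell, so for fixed $\varepsilon$ the brute-force step that the network replaces runs in time polynomial in $k$. Moreover, the network may return any near-optimal solution, may let balls overlap slightly, and has to succeed only on average over the shift. Can a shallow network exploit this freedom?

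**Our work.** We show that it essentially cannot, provided that its outputs lie in $[0,1]$ and stay away from the rounding threshold. With a constant margin, a one-hidden-layer network that delivers the guarantee of [1] has size $2^{k^{1-o(1)}}$ as $\varepsilon,\delta\to0$ (Theorem 2.1). The size accounts for the weights of just one layer, and either layer may be chosen. If the network must be accurate on every cell, then for small fixed $\varepsilon$ an inverse polynomial margin suffices for the bound (Theorem 2.2). If it is judged by a penalized training objective, no margin is needed (Theorem 2.3).

Theorem 2.4 gives the complementary upper bounds. In particular, for fixed $\varepsilon$, two hidden layers of polynomial size solve the cell problem exactly. Thus this problem separates one hidden layer with a margin from two by almost the largest possible amount.

The main obstacle is geometric. The standard gadgets for unit balls move a ball by only $O(\sqrt\delta)$, because the curvature of the ball interferes beyond that range. For fixed $\varepsilon$ they therefore reach about $\sqrt k$ pixels. In Section 3 we build a rigid linkage of constantly many balls that can address any one of $\Omega(\delta^{-d})$ pixels. In Section 4 we use it to plant a function that no single neuron can detect.

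### 1.1 More on related work

We know of no earlier lower bound on the network in NN-Baker. For running time, the optimality of shifting was proved under complexity hypotheses by Marx [5] in the plane and by Cáceres, Kisfaludi-Bak and Odak [6] in every fixed dimension. Such arguments cannot give a bound superpolynomial in $k$ for fixed $\varepsilon$. Our wires are a variant of the gadgets in [5, 7], and our routing is in the spirit of [6].

Depth separations are known for inner product [8], for radial functions [9], and for the indicator of a ball in high dimension [10]. Tomar [11] recently treated linear combinations of threshold gates with unrestricted weights, for inner-product functions. These results concern one prescribed function. Here the dimension is fixed and the network chooses which solution to output. As in [8], we bound the correlation of each neuron with a hard distribution.

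The closest technical result is Sherstov's theorem [12], building on Bun and Thaler [13], that constant-width DNF formulas can have near-linear approximate degree. Lemma 4.1 is a version of that theorem and follows their amplification strategy, with a variant of Špalek's dual polynomial [14]. We prove it directly because we need terms that constantly many arithmetic operations can recognize. Related recent work applies Sherstov's theorem to embeddings [15] and proves near-maximal quantum query bounds for detecting cliques of large constant size [16]. We also borrow the pattern matrix method [17], with the four-valued gadget used in [18], the use of sparse linear systems as hard instances [19], and first-order rigidity of packings [20].

## 2 The size of the NN component

### 2.1 Preliminaries

Fix $d\ge2$ and $c\ge6$. Hidden constants may depend on $d$, $c$ and the parameters $\eta,A$ below, but never on $\varepsilon$ or $\delta$. A set in $\mathbb R^d$ is *$\beta$-independent* if its pairwise distances exceed $2/\beta$, and *independent* if this holds with $\beta=1$. Let $\mathsf{OPT}_\beta(X)$ be the largest size of a $\beta$-independent subset of $X$, and let $\mathsf{OPT}=\mathsf{OPT}_1$.

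**The framework.** NN-Baker shifts a grid with cells of side $2d/\varepsilon$ uniformly at random and discards the points within distance 1 of it. Each cell is divided into $k=\Theta((\varepsilon\delta)^{-d})$ cubical pixels of diameter $\delta$. Its image $z\in\{0,1\}^k$ marks the occupied pixels and is passed to a network $g:\{0,1\}^k\to[0,1]^k$. The output $Y$ contains one point from each occupied pixel $p$ with $g_p(z)>1/2$.

We call $g$ *good on average* if, for every input $X$, the set $Y$ is always $(1+c\delta)$-independent and $\mathbf E|Y|\ge\mathsf{OPT}(X)/(1+c\varepsilon)$. This is the guarantee of [1, Theorem 3.2]. We call $g$ *good on every cell* if its output in each cell is $(1+c\delta)$-independent and within a factor $1+c\varepsilon$ of $\mathsf{OPT}$ for the points retained in that cell.

Two pixels *conflict* if their lower corners are within distance $2(1-\delta)$. For $\delta<1/3$, points taken from conflict-free pixels are $(1+6\delta)$-independent. The network is *exact* if it always selects a maximum conflict-free set of occupied pixels. By the analysis in [1], an exact network is good in both senses when $\varepsilon,\delta<1/3$.

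**Margin and size.** A network has *margin* $\gamma$ if $|g_p(z)-1/2|\ge\gamma$ whenever $z_p=1$. It is *shallow* if

$$g_p(z)=\sum_{j=1}^N a_{pj}\,\sigma_j(\langle w_j,z\rangle+\theta_j).$$

For $S\ge1$, a shallow network has *size at most $S$* if **at least one** of the following holds.

- **(S1)** Each $\sigma_j$ is nondecreasing with values in $[0,1]$, and $\sum_j|a_{pj}|\le S$ for every $p$. The hidden weights are arbitrary.
- **(S2)** For some $U\ge1$, the entries of all $w_j$ are integers in $[-U,U]$, and $NU\le S$. The activations, biases and output weights are arbitrary.

Condition (S2) covers ReLU networks with fixed-point hidden weights, since a scale factor can be absorbed into $\sigma_j$. A lower bound on $S$ becomes a lower bound on the width $N$ once the weights of the relevant layer are bounded.

### 2.2 Lower bounds

All proofs are given in the Supplement.

**Theorem 2.1.** *For every $\eta>0$ there is $\varepsilon_0>0$ such that the following holds for all $\varepsilon,\delta\le\varepsilon_0$. If a shallow network of size at most $S$ has margin $\gamma$ and is good on average, then*
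$$S\ \ge\ 2^{\gamma^2k^{1-\eta}}/k .$$

**Theorem 2.2.** *For all $\eta,A>0$ there is $\varepsilon_0>0$ such that the following holds for each fixed $\varepsilon\le\varepsilon_0$ and all sufficiently small $\delta$. If a shallow network of size at most $S$ has margin $k^{-A}$ and is good on every cell, then $S\ge2^{k^{1-\eta}}$.*

Unsupervised methods such as Erdős-GNN [21], which is one of the instantiations in [1], read the outputs as probabilities. A penalized objective of this kind is

$$\Phi(z)=\sum_p z_pg_p(z)-\sum_{\{p,p'\}\text{ in conflict}}z_pz_{p'}\,g_p(z)g_{p'}(z).$$

**Theorem 2.3.** *For every $\eta>0$ there is $\varepsilon_0>0$ such that the following holds for all $\varepsilon,\delta\le\varepsilon_0$. If a shallow network of size at most $S$ achieves $\Phi\ge\mathsf{OPT}/(1+c\varepsilon)$ for the retained points of every cell, then $S\ge2^{k^{1-\eta}}$.*

### 2.3 Upper bounds

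Let $s=O(\varepsilon^{-d})$ be the largest size of a conflict-free set of pixels. Let $t\le(k+1)^s$ be the number of such sets.

**Theorem 2.4.** *There are exact networks of each of the following kinds.*

1. *Shallow, with margin $1/2$ and size $2^k$.*
2. *With two hidden layers, $2t$ threshold neurons, weights in $\{0,\pm1\}$, and margin $1/2$.*
3. *For fixed $\varepsilon$: shallow, with margin $1/4$ and size $2^{O(k^{s/(s+1)}\log^2k)}$.*
4. *Shallow, with $t+1$ neurons, size 1, and margin $3^{-t}/2$.*
5. *Shallow, with $k+1$ neurons, nondecreasing activations into $[0,1]$, and margin $1/2$.*

Part 1 shows that the exponent of $k$ in our lower bounds is optimal, and part 2 gives the depth separation. By part 3, $\varepsilon_0$ must depend on $\eta$. Parts 4 and 5 show that Theorem 2.1 needs both a margin and some control of the weights. In particular, approximation with error merely below $1/2$, which is all that the proof in [1] asks for, is possible with polynomial width for fixed $\varepsilon$. The margin of that network is exponentially small.

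## 3 Programming with unit balls

### 3.1 Site systems

A *site system* has one site for each $v\in[L]^d$. A site consists of:

- a *memory* $y^v\in\{0,1\}^M$, indexed from 0, which is the input;
- integer variables in $[0,\delta^{-d}]$, of which some are declared *bits* and at least one is declared an *address*, with range $\{0,\dots,M-1\}$;
- a *formula*, which is a Boolean combination of polynomial inequalities in these variables, with integer constants of absolute value at most $\delta^{-d}$.

An assignment *satisfies* the site if the formula holds and $y^v_i=1$ for each of its addresses $i$. The system may also contain *links*, which are equalities between bits of adjacent sites. Its *complexity* is the largest number of symbols needed to write down one site. Here a constant counts as one symbol and powers are written as products.

### 3.2 From site systems to point sets

We work with balls of diameter 1 and rescale at the end. Let $\rho$ be a small constant with $1/\rho\in\mathbb N$, and let $\Lambda$ be a large integer constant. Put

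$$B=\Big\lfloor\sqrt{\rho/(2(c+1)\delta)}\Big\rfloor,\qquad h=\rho/B^2,\qquad \lambda=hB/2,\qquad R=\lfloor B^2/(8d\Lambda)\rfloor .$$

The point set is a union of *clusters*. Each cluster lies within $O(\rho)$ of a *rest position*. By padding, we may assume that all sites have the same numbers of variables and addresses.

**Step 1: Probes.** Each address receives a *probe*, centered at a lattice point that we take as the origin. Its central cluster, the *sensor*, has the candidate points $\Lambda h\,\mathbf i$ for $\mathbf i\in\{0,\dots,R-1\}^d$. Number them by reading $\mathbf i$ in base $R$. Point number $i$ is present exactly when $i<M$ and $y^v_i=1$.

The probe has $2d$ *arms*, in the directions $\pm\mathbf n_1,\dots,\pm\mathbf n_d$, where

$$\mathbf n_i=(4e_i+3e_{i+1})/5\quad(i<d),\qquad \mathbf n_d=(4e_d-3e_1)/5 .$$

The $\mathbf n_i$ form a basis, and distinct directions have inner product at most $12/25$. Write the direction of an arm as $\mathbf n=(4e+3f)/5$, with $e,f$ signed coordinate vectors. Let $H=\ell\mathbf n$, where $\ell$ is a constant multiple of 5. The arm has the following clusters and *contacts*.

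| Cluster | Rest position | In contact with |
|---|---|---|
| piston $j$, $1\le j<\ell$ | $j\mathbf n$ | piston $j-1$, or the sensor if $j=1$ |
| hub | $H$ | piston $\ell-1$ |
| fine driver | $H+f$ | hub |
| crank | $H+e$ | hub |
| coarse driver | $H+e-f$ | crank |

For integers $a,b\in[-B,B]$, the *reference configuration* puts the fine driver at $H+(1-hb)f$. It puts the coarse driver and the crank at

$$G(a)=H+e-(1-ha)f,\qquad K(a)=G(a)-\lambda a\,e+\sqrt{1-\lambda^2a^2}\,f .$$

The hub is placed in the plane spanned by $e,f$, at distance 1 from the crank and the fine driver. All pistons then slide along $\mathbf n$ by a common amount $t(a,b)$, so that the last one is at distance 1 from the hub. In both cases we take the solution near rest. The clusters of the arm consist of all positions that arise in this way.

The crank is the key part. It swings around its driver and turns a motion of order $\sqrt\delta$ into a motion of order $\rho$. The fine driver fills the gaps between its positions. We say that $(a,b)$ *fits* a sensor point $p$ if

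$$1\le\|(1+t(a,b))\mathbf n-p\|\le1+h .$$

**Step 2: Binary constraints.** Give each arm two new variables $a,b$, and require that they fit the sensor point numbered by the address. Then rewrite each site with constantly many variables in $[-B,B]$, subject only to unary and binary constraints. The Supplement shows that this is possible while keeping the bits and the variables $a,b$.

**Step 3: Strands.** A *strand* is a directed walk in $\mathbb Z^d$ that never reverses direction. Each variable receives a closed strand, its *loop*. Each driver is the last vertex of an open strand, its *tail*, which arrives in direction $-f$ for a fine driver and $+f$ for a coarse one. We draw them so that:

- **(D1)** No point is visited more than twice. A point visited twice is a *crossing*, where both visits go straight and use different axes.
- **(D2)** Any two loops of the same site or of adjacent sites cross. The coarse and fine tails of an arm cross the loops of its variables $a$ and $b$, respectively.
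- **(D3)** Two rest positions are at distance at least $1.01$, unless they are consecutive on a strand or form a contact.

Every point $u$ of a strand is the rest position of a cluster. Let $\tau$ be the direction of the strand at $u$, or the sum of its two directions at a corner. If $u$ is not a crossing, the cluster has a point $u+ha\tau$ for each *value* $a\in[-B,B]\cap\mathbb Z$. On a loop we keep only the values allowed by the unary constraints. At the end of a tail, this rule gives the driver positions of Step 1.

At a crossing, the cluster has a point $u+h(a\tau+a'\tau')$ for each allowed pair $(a,a')$. Between two loops, a pair is allowed if it satisfies all binary constraints and links between their variables. Between a tail and its own loop we require $a=a'$. At all other crossings every pair is allowed.

**Step 4: The final instance** $X(y)$ is the union of all clusters, scaled by $2+2\delta$. Let $T$ be the number of clusters.

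**Theorem 3.1.** *For every bound on the complexity there are constants $C_1$ and $0<c_1\le1$ such that, for all small $\delta$ and $M=\lfloor c_1\delta^{-d}\rfloor$, the construction has the following properties.*

1. *We have $T\le C_1L^d$, and all points lie in a fixed box of side $C_1L$. Only sensor points depend on $y$. Each depends on one memory bit and is more than $\delta$ away from every other point.*
2. *If some assignment satisfies all sites and links, then $\mathsf{OPT}(X(y))=T$.*
3. *Every $(1+c\delta)$-independent $Y\subseteq X(y)$ has $|Y|\le T$. After deleting at most $2(T-|Y|)$ sites, some assignment satisfies the remaining sites and the links among them.*
4. *For each bit $\zeta$ there are fixed points $p_0,p_1$, each more than $\delta$ away from every other point. If the site of $\zeta$ remains in part 3, then $Y$ contains $p_\zeta$ and not $p_{1-\zeta}$.*

## 4 A distribution that neurons cannot detect

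### 4.1 Hiding one bit in a memory

Write $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$ and $\hat\mu(I)=\mathbf E_{x\sim\mu}\chi_I(x)$.

**Lemma 4.1.** *For all $\eta,A>0$ and all large $M$ there are $m\le M/8$, $D\ge M^{1-\eta}$, functions $F_0,F_1:\{0,1\}^m\to\{0,1\}$, and distributions $\mu_0,\mu_1$ on $\{0,1\}^m$ such that:*

1. *Under $\mu_\omega$ we always have $F_\omega=1$, and $F_{1-\omega}=1$ with probability at most $M^{-A}$.*
2. *If $|I|<D$, then $|\hat\mu_0(I)-\hat\mu_1(I)|\le2^{-D}$.*
3. *$F_\zeta(x)=1$ if and only if there are $O(1)$ integers in $[0,M]$ that, together with $\zeta$, satisfy a formula of size $O(1)$, and of which certain designated ones are positions of ones in $x$. The constants in the formula are at most $M$.*

There is also a *trivial encoding*, with $m=2$, $x=(1-\omega,\omega)$, $F_\zeta(x)=x_\zeta$ and $D=1$. It satisfies parts 1–3 with no error.

We store $x$ in a memory as follows. Let $\psi:\mathbb Z_4\to\{\pm1\}$ take the values $1,1,-1,-1$ at $0,1,2,3$. Independently for each $i$, choose $(\alpha_i,\beta_i)\in\mathbb Z_4^2$ uniformly subject to $\psi(\beta_i-\alpha_i)=(-1)^{x_i}$. Set the memory bits $8i+\alpha_i$ and $8i+4+\beta_i$ to one, and all others to zero.

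A site can verify $x_i=1$ by guessing $\alpha_i,\beta_i$ and using two addresses. Hence a site of constant complexity can require $F_\zeta(x)=1$ for one of its bits $\zeta$. Every memory bit depends on $\alpha$ alone or on $\beta$ alone.

For a real function $\Psi(\alpha,\beta)$, let $\|\Psi\|$ be the least $\sum_j|c_j|$ over all representations

$$\Psi=\sum_jc_j\,f_j(\alpha)f'_j(\beta),\qquad |f_j|,|f_j'|\le1 .$$

This is a norm. It satisfies $\|\Psi\Psi'\|\le\|\Psi\|\|\Psi'\|$ and $\|1\|=1$.

**Lemma 4.2.** *Let $\mu,\mu'$ be distributions on bit strings of the same length, and generate $(\alpha,\beta)$ as above. Then*
$$|\mathbf E_\mu\Psi-\mathbf E_{\mu'}\Psi|\le\|\Psi\|\max_I2^{-|I|/2}|\hat\mu(I)-\hat\mu'(I)| .$$

**Lemma 4.3.** *Suppose that every pixel of an image depends on $\alpha$ alone or on $\beta$ alone. Then each output of a shallow network of size at most $S$ satisfies $\|g_p\|\le3kS$.*

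### 4.2 Filling a cell

One site accounts for the factor $\delta^{-d}$ in $k$. To obtain the factor $\varepsilon^{-d}$, we hide one bit in each of $\Theta(\varepsilon^{-d})$ sites and tie these bits together by linear equations. The gap in the optimum must also exceed the loss that the random shift is allowed.

**Theorem 4.4.** *For every $\eta\in(0,1)$ and all small $\varepsilon,\delta$, there are point sets $X(\alpha,\beta)$, an integer $T$, and two distributions $\mathsf{Yes},\mathsf{No}$ on $(\alpha,\beta)$ such that:*

1. *All points lie in a fixed box of side $1/(2\varepsilon)$. For any fixed shift, each pixel depends on $\alpha$ alone or on $\beta$ alone.*
2. *Always $\mathsf{OPT}_{1+c\delta}\le T$, and under $\mathsf{Yes}$ always $\mathsf{OPT}=T$.*
3. *$\mathbf E_{\mathsf{No}}\,\mathsf{OPT}_{1+c\delta}\le T-2c\varepsilon T-3$.*
4. *For every $\Psi$, we have $|\mathbf E_{\mathsf{Yes}}\Psi-\mathbf E_{\mathsf{No}}\Psi|\le2^{-k^{1-\eta/2}}\|\Psi\|$.*

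A good network distinguishes the two distributions through the number of pixels that it selects. Theorems 2.1 and 2.3 follow by comparing this with part 4.

## 5 Concluding remarks

Decomposing a problem into pieces of bounded size does not by itself make a shallow network efficient. Under our margin and weight conventions, the network of the universal approximation argument is almost as large as a table of all inputs. It is exponentially slower than the enumeration that it replaces. For fixed $\varepsilon$, one more layer removes the exponential cost.

Our bounds are asymptotic, and they do not apply to the deep networks with greedy decoding used in the experiments of [1]. Two questions remain open. Does the width bound hold for a standard activation, with a constant margin and no restriction on the weights of either layer? And for fixed $\varepsilon$, must $S/\gamma$ be exponential for every margin $\gamma$, including those below the range of Theorem 2.2?

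---

# Supplement

## S1 Missing proofs

### S1.1 Proof of Theorem 3.1

We use the units before Step 4. Call a set *packed* if its distances are at least 1, and *loose* if they are at least $1-h/2$. A packed set becomes independent after scaling. A set that is $(1+c\delta)$-independent after scaling is loose, because

$$\frac1{(1+c\delta)(1+\delta)}\ge1-(c+1)\delta\ge1-h/2 .$$

The constants are chosen in this order: the number of variables in Step 2, then the drawing and $\ell$, then $\rho$ and $\Lambda$. Finally $\delta$ is taken small, so that $B$ is large.

**Every sensor point can be fitted.** Displace the crank from rest by $\kappa_1e+\kappa_2f$, and the fine driver by $-uf$. Consider the three contact equations at the hub. Their linearizations say that the hub moves by $\kappa_1e-uf$, and that the pistons slide by $(4\kappa_1-3u)/5$. By the implicit function theorem, the slide is a smooth function $\Theta(\kappa_1,\kappa_2,u)$ near zero, with gradient $(4/5,0,-3/5)$ at zero. It does not depend on $\ell$.

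In the reference configuration, with $\phi=\lambda a$,

$$\kappa_1=-\phi,\qquad \kappa_2=2\phi/B+\sqrt{1-\phi^2}-1,\qquad u=hb .$$

Here $|\phi|\le\rho/2$, so

$$|d\kappa_2/d\phi|\le1. \tag{1}$$

For small $\rho$ and real $a,b\in[-B,B]$, it follows that $\partial_at\in[-\lambda,-\lambda/2]$ and $\partial_bt\in[-h,-h/2]$. Also $t(0,0)=0$.

A sensor point $p$ has $\|p\|\le\rho/8$. Thus $\|(1+t^*)\mathbf n-p\|=1$ for some $t^*$ with $|t^*|\le\rho/4=\lambda B/2$. We have $t(-B,0)\ge t^*\ge t(B,0)$, so some integer $a$ has $t(a,0)\in[t^*,t^*+\lambda]$. Next, $t(a,B)\le t(a,0)-hB/2\le t^*$, so some integer $b\in[0,B]$ has $t(a,b)\in[t^*,t^*+h]$. The distance from $(1+t)\mathbf n$ to $p$ is increasing and 1-Lipschitz for $t$ near zero. Hence $(a,b)$ fits $p$.

**Step 2 can be carried out.** The function $\Theta$ is semialgebraic over $\mathbb Q$. By the Tarski–Seidenberg theorem, fitting is expressed by a fixed quantifier-free formula in the real variables $a,b,p,h,\lambda$. This formula does not depend on $\rho$, $\Lambda$ or $\ell$.

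Introduce the base-$R$ digits $\mathbf i$ of the address as variables. Substitute $p=\Lambda h\mathbf i$ and $\lambda=hB/2$, and clear denominators using the integer $1/h$. The site is now a formula of constant size in integers of absolute value at most $B^{3d}$.

Write each integer as a sign and $O(1)$ digits in base $\lfloor\sqrt B\rfloor$. Schoolbook arithmetic evaluates the formula by a circuit with $O(1)$ gates, each taking two digits to one digit. Use a variable for each digit, and for each gate a variable holding its pair of inputs. Each has at most $B$ values, and correctness of the circuit is a conjunction of unary and binary constraints. The bits and the variables $a,b$ are tied to their own digits by binary constraints. The number of variables depends only on $d$ and the complexity.

**The drawing exists.** Draw the probes of one site disjointly inside a unit cube, with the arms as equal short segments. Draw its strands as rectilinear curves with rational corners that avoid all integer translates of the probes. The only exception is that the two tails of an arm end at its hub, arriving in directions $-f$ and $+f$.

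The probes are trees and do not separate space, and strands may cross themselves and each other. We can therefore prescribe the crossings in (D2), and keep the curves otherwise in general position with respect to all their translates. Use the translates by $[L]^d$ for the sites. Dilate by a large constant so that all corners, crossings, centers and hubs are lattice points, $5\mid\ell$, and disjoint segments are far apart.

Finally, stop the fine tail at $H+f$. Let the coarse tail leave its line at $H-4f$, step to $H+e-4f$, and continue to $H+e-f$.

Properties (D1) and (D2) hold by construction. For (D3), non-consecutive strand points, hubs and cranks are lattice points at distance at least $\sqrt2$, apart from the listed contacts. Pistons $j,j'$ of different arms have squared distance at least $j^2+j'^2-\frac{24}{25}jj'\ge\frac{26}{25}$. The crank and the fine tail are at distance at least $\sqrt2$ from the pistons of their arm, since $\langle e,\mathbf n\rangle,\langle f,\mathbf n\rangle>0$. The coarse tail is at distance at least $7/5$ from the line of the arm. This proves (D3).

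For small $\rho$, a loose set therefore has at most one point in each cluster. Moreover, two clusters are at distance at least 1 unless they are consecutive or in contact.

**Values increase along strands.** Consider a strand edge in direction $e$, with values $a$ and then $a'$. The vector between the two chosen points has component $1+h(a'-a)$ along $e$. Its orthogonal component has length at most $2hB$. If $a'\ge a$, the distance is at least 1. If $a'<a$, its square is at most

$$(1-h)^2+4\rho h<(1-h/2)^2 .$$

So in a loose set the values never decrease along consecutive occupied clusters. In particular, they are constant on a fully occupied loop.

Similarly, suppose that the coarse driver is at $G(a)$ and the crank is at $K(a')$ with $a'<a$. The vector between them is $w-xf$, where $w$ is a unit vector with $\langle w,f\rangle\ge0.9$, and $x=h(a-a')\in[h,2\rho]$. Its squared length is at most $1-1.8x+x^2<(1-h/2)^2$. So in a loose set the value of the crank is at least that of its driver.

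**Probes are rigid.** Suppose that on every arm the pair $(a,b)$ fits the same sensor point $p$. Let a loose set occupy all clusters of the probe, with driver values at least $a$ and $b$ on each arm. We claim that it uses $p$.

Let $\xi$ list the actual positions minus the reference positions of the sensor, pistons, hubs, cranks and fine drivers. The reference position of the sensor is $p$. Then $\xi$ lies in a closed cone $\mathcal K$ that does not depend on $\rho$ or $\delta$:

- pistons move along $\mathbf n$, and hubs move in the plane of $e,f$;
- fine drivers move by a nonnegative multiple of $-f$;
- cranks move by $-xe+yf$ with $|y|\le x$, by (1) and the previous paragraph.

Take a contact between two of these clusters. Let $w_0$ be its vector at rest, $w$ its reference vector, and $\Delta$ the corresponding difference of entries of $\xi$. We have $\|w\|\le1+h$ and $\|w+\Delta\|\ge1-h/2$. Also $\|w-w_0\|=O(\rho)$ and $\|\Delta\|=O(\rho)$. Expanding the square gives

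$$\langle w_0,\Delta\rangle\ge-2h-O(\rho)\|\xi\|_\infty . \tag{2}$$

Now suppose that some $\xi\in\mathcal K$ has $\langle w_0,\Delta\rangle\ge0$ at all these contacts. Along each arm,

$$\langle\xi_{\rm sensor},\mathbf n\rangle\le\langle\xi_{\rm piston\,1},\mathbf n\rangle\le\dots\le\langle\xi_{\rm hub},\mathbf n\rangle\le\tfrac45\langle\xi_{\rm crank},e\rangle+\tfrac35\langle\xi_{\rm fine},f\rangle\le0 .$$

The directions include $\pm\mathbf n_i$ for a basis, so $\xi_{\rm sensor}=0$. All the inequalities are then equalities. The cone conditions and the two contacts at the hub now give $\xi=0$.

By compactness there is a constant $\kappa>0$ such that every $\xi\in\mathcal K$ has a contact with $\langle w_0,\Delta\rangle\le-\kappa\|\xi\|_\infty$. For small $\rho$, inequality (2) yields $\|\xi\|_\infty\le4h/\kappa$. Choose $\Lambda>4/\kappa$. Sensor points are at least $\Lambda h$ apart, so the claim follows.

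**The four properties.** We have $R^d=\Omega(\delta^{-d})$, which determines $c_1$. Each site has $O(1)$ clusters, and the scaled sensor points are more than $2h>\delta$ apart. This gives part 1.

For part 2, extend a satisfying assignment by fitting pairs. Put the value of each variable on its loop and its tail. Use the reference configurations and the addressed sensor points, which are present. The resulting set is packed and meets every cluster.

For part 3, delete every site that has a cluster missed by $Y$. A cluster belongs to at most two sites, so at most $2(T-|Y|)$ sites are deleted. In the remaining sites, each loop carries one value. The crossings enforce all binary constraints and links. Each driver has at least the value of its loop, since its tail crosses that loop and values increase along the tail. By rigidity, $Y$ contains the addressed sensor points, so the addressed memory bits are 1.

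For part 4, take the two points of a corner cluster on the loop of $\zeta$. ∎

### S1.2 Proof of Lemma 4.1

Choose integer constants $J,r$ with $J/(J+8)>1-\eta$ and $r>(J+8)(A+1)+1$. Let $s=J(J+8)$, let $b$ be the largest integer with $b^s\le M$, and put $q=b^J$ and $D=q^J$. Then $q^{J+8}=(1-o(1))M$, and $D\ge M^{1-\eta}$ for large $M$.

**Two distributions with equal moments.** Lagrange interpolation at the nodes $1,q\cdot1^4,\dots,q\cdot q^4$ gives $P(0)=\sum_uw_uP(u)$ for every polynomial $P$ of degree at most $q$. Here $w_1=\prod_j(1-1/(qj^4))^{-1}\in[1,2]$. For the other nodes,

$$|w_{qj^4}|=\frac1{qj^4-1}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}\prod_{i\ne j}\frac{i^2}{i^2+j^2}\le\frac{8\cdot2^{-j}}{qj^4}.$$

Indeed, the first product equals $2(q!)^2/((q-j)!(q+j)!)\le2$, and the second is at most $2^{1-j}$.

Let $\nu_1$ be proportional to the positive weights $w_u$. Let $\nu_0$ be proportional to a unit mass at 0 together with the absolute values of the negative weights. Taking $P=1$ shows that the two normalizing constants are equal and at least 1. Thus $\nu_0,\nu_1$ are distributions on $\{0,\dots,q^5\}$ with the same first $q$ moments. Their mean is at most 10, and

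$$\nu_1(0)=0,\qquad \nu_0(0)\ge1-8/q .$$

**One level of encoding.** Put $m_0=q^{J+6}$, $m_{j+1}=40rsb\,m_j$ and $m=m_J=(40rs)^Jq^{J+7}$. For large $M$ we have $8rm<b^s\le M$.

To encode $x\in\{0,1\}^{m_j}$, give position $i$ the $r$ *tokens* $ir+1,\dots,ir+r$. Independently for each token $\tau$ of position $i$, draw a count $t_\tau\sim\nu_{x_i}$. Take a list with $K=40rm_j$ slots. Fill it uniformly at random with $t_\tau$ copies of each token $\tau$, and with zeros elsewhere. Write each entry as $s$ digits in base $b$, and each digit as a block of $b$ bits with a single one. This gives a string of length $m_{j+1}$.

If $\sum t_\tau>K$, we say that the list *overflows*, and output the all-ones string. Since $\mathbf E\,e^{t_\tau/q^5}\le e^{20/q^5}$, Markov's inequality bounds the probability of overflow, for every $x$, by

$$e^{-20rm_j/q^5}\le e^{-20qD}.$$

The *decoder* sets bit $i$ to 1 if, for each of its $r$ tokens, some slot has ones at all $s$ digits of that token. It is monotone, and its output is always at least $x$ coordinatewise. Its output differs from $x$ with probability at most $e^{-20qD}+m(8/q)^r=o(M^{-A})$.

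**Parts 1 and 3.** Start from $(1-\omega,\omega,0,\dots,0)\in\{0,1\}^{m_0}$ and encode $J$ times. Let $\mu^j_\omega$ be the distribution after $j$ levels, and let $\mu_\omega=\mu_\omega^J$. Let $F_\zeta$ be bit $\zeta$ of the $J$-fold decoding. Part 1 follows from monotonicity and a union bound.

A witness for bit $i$ at level $j$ gives, for each token $\tau$ of $i$, a slot $\sigma<K$ and digits $c_0,\dots,c_{s-1}<b$ with $\sum_lc_lb^l=\tau$. It then gives witnesses for the positions $(\sigma s+l)b+c_l$ at level $j+1$. This is a tree of depth $J$ and branching $rs$, which proves part 3.

**Part 2.** Let $j<J$, and let $I$ be a set of fewer than $q^{j+1}$ positions at level $j+1$. Then $\chi_I$ depends on $u<q^{j+1}$ slots. Put $t_0=K-\sum_{\tau\ge1}t_\tau$. Given counts without overflow, a filling of these slots that uses each symbol $\tau$ exactly $e_\tau$ times has probability

$$\prod_{\tau\ge0}(t_\tau)_{e_\tau}\big/(K)_u ,$$

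where $(\cdot)_e$ is the falling factorial. So the conditional expectation of $\chi_I$ is a polynomial $Q$ in the counts, of degree at most $u$. The same formula gives $|Q|\le q^{O(D)}$ for all possible counts, including those that overflow. Consequently,

$$\big|\mathbf E[\chi_I\mid x]-\mathbf E[Q\mid x]\big|\le e^{-20qD}q^{O(D)}\le e^{-qD}.$$

In each monomial of $Q$, fewer than $q^j$ exponents exceed $q$. The other factors have expectations that do not depend on $x$, because the moments match. Hence $\mathbf E[Q\mid x]$ is a polynomial in $x$ of degree less than $q^j$. It is bounded by 2, so the absolute values of its Fourier coefficients sum to at most $2(m+1)^D$.

Let $\Delta_j=\max_{|I|<q^j}|\hat\mu^j_0(I)-\hat\mu_1^j(I)|$. We have shown that

$$\Delta_{j+1}\le2e^{-qD}+2(m+1)^D\Delta_j .$$

Since $\Delta_0=0$ and $J$ is constant, $\Delta_J\le e^{-qD}q^{O(D)}\le2^{-D}$. ∎

### S1.3 Proofs of Lemmas 4.2 and 4.3

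*Lemma 4.2.* It suffices to treat $\Psi=f(\alpha)f'(\beta)$ with $|f|,|f'|\le1$. Given $x$, the density of $(\alpha,\beta)$ with respect to the uniform distribution is $\prod_i(1+(-1)^{x_i}\psi(\beta_i-\alpha_i))$. Therefore

$$\mathbf E[\Psi\mid x]=\sum_Ic_I\chi_I(x),\qquad c_I=\mathbf E_{\rm unif}\Big[f(\alpha)f'(\beta)\prod_{i\in I}\psi(\beta_i-\alpha_i)\Big].$$

The Fourier coefficients of $\psi$ on $\mathbb Z_4$ vanish at 0 and 2, and have modulus $2^{-1/2}$ at $\pm1$. Hence

$$|c_I|\le2^{-|I|/2}\sum_{\operatorname{supp}\xi=I}|\hat f(\xi)|\,|\hat f'(-\xi)| .$$

Cauchy–Schwarz and Parseval give $\sum_I2^{|I|/2}|c_I|\le1$, and the lemma follows. ∎

*Lemma 4.3.* The argument of each neuron has the form $u(\alpha)-v(\beta)$.

Assume (S1). On a finite domain, a neuron is a convex combination of threshold functions $[u(\alpha)>v(\beta)+\theta]$. The two sides of such a comparison take at most $2^{k+1}$ values in total. Replace them by their ranks, written as strings $u,v$ of $k+1$ bits. Then

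$$[u>v]=\sum_i[u_{<i}=v_{<i}]\,u_i(1-v_i).$$

An equality test has norm at most 1, since $[i=j]=\mathbf E\,\epsilon_i\epsilon_j$ for independent random signs. So each neuron has norm at most $k+1$, and $\|g_p\|\le(k+1)S$.

Assume (S2). We may take $u(\alpha)$ to be an integer in $[-kU,kU]$. The matrix $g_p(\alpha,\beta)$ then has rank $r\le N(2kU+1)\le3kS$, and its entries lie in $[0,1]$. Choose an $r\times r$ submatrix whose determinant has maximum absolute value. By Cramer's rule, every row is a combination of the $r$ chosen rows with coefficients in $[-1,1]$. Thus $\|g_p\|\le r$. ∎

### S1.4 Proof of Theorem 4.4

Let $L$ be the largest multiple of 6 that is at most $c_3/\varepsilon$, for a small constant $c_3$ chosen below. Put $n=L^{d-1}$, and view $[L]^d$ as $n$ vertical *columns* of height $L$.

**The equations.** We use Gallager's theorem [22] in the following form. There is $\rho_0>0$ such that, for all large $n$ divisible by 6, some $(n/2)\times n$ matrix $\mathsf H$ over $\mathbb F_2$ has three ones in each column, six in each row, and no nonzero kernel vector of weight below $\rho_0n$.

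The system $\mathsf H^{\top}u=w$ has $n/2$ unknowns and $n$ equations. We assign one equation to each column of sites. The image of $\mathsf H^\top$ has at most $2^{n/2}$ elements, and a Hamming ball of radius $n/10$ has at most $2^{0.47n}$. So some $w^*$ is at distance more than $n/10$ from this image.

**Routing.** We give each unknown a *wire*, a connected set of sites containing the columns of its six equations. Each site will lie on $O(1)$ wires.

For each unknown, join every two of its equations by an edge. The resulting multigraph has degree 15, so it splits into at most 29 matchings. View each matching as a permutation of $[L]^{d-1}$.

Every permutation of $[L]^e$ is a product of $2e-1$ permutations, each changing only one coordinate. To recall this standard fact, form the $L$-regular bipartite multigraph that records the last $e-1$ coordinates of each source and its target. Split it into $L$ perfect matchings. A packet in the $i$-th matching changes its first coordinate to $i$, is routed recursively within that slice, and then corrects its first coordinate.

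In a stage that changes coordinate $j$, the packet in column $x$ moves vertically to height $x_j$, and then horizontally to its next column. Each site is used by at most two packets per stage. Adding these routes to the columns gives the wires.

**The site system.** Site $v$ stores a string $x^v$ as in Section 4.1. It has a bit $\zeta_v$ and requires $F_{\zeta_v}(x^v)=1$. It also has one bit for each wire through it, linked to the adjacent sites of that wire. Two further bits, linked along the column, maintain the running parity of the $\zeta_v$. The top site requires the final parity to equal the sum of the three unknowns in the equation of that column. This system has constant complexity, so Theorem 3.1 applies.

If $\delta\ge\varepsilon^{\eta/4}$, use the trivial encoding. Otherwise use Lemma 4.1 with $\eta/4$ in place of $\eta$, and with $A$ so large that $M^{-A}\le\varepsilon^2$. In both cases,

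$$DL^d=\Omega(k^{1-\eta/4}). \tag{3}$$

Under $\mathsf{Yes}$, choose $\omega\in\{0,1\}^{[L]^d}$ uniformly among the strings whose vector of column parities lies in $\operatorname{im}\mathsf H^\top$. Under $\mathsf{No}$, use $w^*+\operatorname{im}\mathsf H^\top$ instead. Then draw $x^v\sim\mu_{\omega_v}$ independently, and generate $(\alpha,\beta)$ from all these strings.

**Parts 1 and 2.** For small $c_3$, Theorem 3.1 gives the required box. Each sensor point has a pixel to itself, and all other pixels are constant. This proves part 1. Under $\mathsf{Yes}$, taking $\zeta_v=\omega_v$ and a solution of the equations satisfies every site and link. This proves part 2.

**Part 3.** Let $Y$ be a largest $(1+c\delta)$-independent set under $\mathsf{No}$. Call a site *bad* if it is deleted in Theorem 3.1(3), or if $F_{1-\omega_v}(x^v)=1$. Every other site has $\zeta_v=\omega_v$.

A wire without bad sites carries a single value. Give that value to its unknown, and set the other unknowns arbitrarily. An equation is then satisfied whenever its three wires have no bad site. More than $n/10$ equations are violated, and each bad site affects $O(1)$ equations. So there are at least $c_2n$ bad sites, for a constant $c_2>0$.

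The expected number of sites with $F_{1-\omega_v}(x^v)=1$ is at most $\varepsilon^2L^d\le c_2n/2$. Hence $\mathbf E[T-|Y|]\ge c_2n/4$. On the other hand, $2c\varepsilon T\le2cC_1c_3n$. Choosing $c_3$ small, and then $\varepsilon$ small, proves part 3.

**Part 4.** Let $I=\bigcup_vI_v$ be a set of positions in the strings $x^v$. Put $m_v=(\hat\mu_0(I_v)+\hat\mu_1(I_v))/2$ and $\Delta_v=(\hat\mu_0(I_v)-\hat\mu_1(I_v))/2$. Then $|m_v|\le1$. Treating $|I_v|<D$ and $|I_v|\ge D$ separately gives $2^{-|I_v|/2}|\Delta_v|\le2^{-D/2}$. Moreover,

$$\mathbf E[\chi_I\mid\omega]=\sum_{V\subseteq[L]^d}\chi_V(\omega)\prod_{v\in V}\Delta_v\prod_{v\notin V}m_v .$$

Under either distribution, $\mathbf E\chi_V(\omega)=0$ unless $V$ is a union of columns indexed by a vector in $\ker\mathsf H$. The term $V=\emptyset$ is the same under both. There are at most $2^n$ other such sets, each of size at least $\rho_0L^d$. Therefore, for large $L$,

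$$2^{-|I|/2}\,|\mathbf E_{\mathsf{Yes}}\chi_I-\mathbf E_{\mathsf{No}}\chi_I|\le2^{n+1}2^{-\rho_0DL^d/2}\le2^{-\rho_0DL^d/4}.$$

Lemma 4.2 and (3) complete the proof. ∎

### S1.5 Proofs of Theorems 2.1–2.3

We may assume $\eta<1$.

*Theorem 2.1.* Use the instances of Theorem 4.4. Call a shift *clean* if the grid stays more than 1 away from their box. A union bound over the coordinates shows that a shift is clean with probability at least

$$1-d\cdot\frac{1/(2\varepsilon)+2}{2d/\varepsilon}\ge\frac12 .$$

Under $\mathsf{Yes}$, the loss $T-|Y|$ is nonnegative, and its expectation over the input and the shift is at most $c\varepsilon T$. So we can fix a clean shift with $\mathbf E_{\mathsf{Yes}}[T-|Y|]\le2c\varepsilon T$. By Theorem 4.4(3), for this shift

$$\mathbf E_{\mathsf{Yes}}|Y|-\mathbf E_{\mathsf{No}}|Y|\ge3 .$$

Let $r=\lceil\ln k/(2\gamma^2)\rceil\le\ln k/\gamma^2$, and define

$$P(y)=\sum_{i>r/2}\binom ri y^i(1-y)^{r-i},\qquad \Psi=\sum_pz_pP(g_p).$$

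By Hoeffding's inequality, $P(g_p)$ is within $1/k$ of the rounded output at each occupied pixel. Hence $\Psi$ is within 1 of $|Y|$, and its two expectations differ by at least 1. By Lemma 4.3,

$$\|\Psi\|\le k(1+6kS)^r\le k(kS)^{2r}.$$

Theorem 4.4(4) now gives $2r\log_2(kS)\ge k^{1-\eta/2}-\log_2k$. For large $k$, this implies $\log_2(kS)\ge\gamma^2k^{1-\eta}$. ∎

*Theorem 2.2.* Use a single site that stores $x\sim\mu_\omega$ and requires $F_\zeta(x)=1$. Apply Lemma 4.1 with parameters $\eta/4$ and $2A+1$. The number $T$ of clusters is bounded by a constant. Choose $\varepsilon_0$ so that the instance fits inside a cell away from its boundary, and so that $T/(1+c\varepsilon)>T-1$. Fix such a placement.

The site is always satisfiable, so the network returns $T$ points and the site is not deleted. By Theorem 3.1(4), the network selects $p_\omega$ and not $p_{1-\omega}$, except with probability $M^{-2A-1}$.

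For small $\delta$ we have $k\le M^{1+\eta/4}$, so this probability is at most $k^{-A}/2$. Let $p$ be the pixel of $p_1$. The expectations of $g_p$ under $\mu_1$ and $\mu_0$ then differ by at least $k^{-A}$. Lemmas 4.1–4.3 give

$$k^{-A}\le3kS\cdot2\cdot2^{-D/2}.$$

Since $D\ge M^{1-\eta/4}\ge k^{1-\eta/2}$, the theorem follows. ∎

*Theorem 2.3.* Select each occupied pixel independently with probability $g_p$, and remove one pixel from each conflicting pair. The expected number left is at least $\Phi$, so $\Phi\le\mathsf{OPT}_{1+c\delta}$.

Fix any clean shift. Under $\mathsf{Yes}$ we have $\Phi\ge T-c\varepsilon T$. By Theorem 4.4(3), the two expectations of $\Phi$ differ by at least 3. Lemma 4.3 gives $\|\Phi\|\le3k^2S+9k^4S^2$, and Theorem 4.4(4) finishes the proof. ∎

### S1.6 Proof of Theorem 2.4

List the conflict-free sets $P_1,\dots,P_t$ in order of nonincreasing size. Let $f_p(z)$ indicate whether $p$ belongs to the first set whose pixels are all occupied. Such a set exists because $P_t=\emptyset$. Put

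$$A_i=\prod_{p\in P_i}z_p,\qquad E_i=A_1\vee\dots\vee A_i,\qquad E_0=0 .$$

Then

$$f_p=\sum_{i:\,p\in P_i}(E_i-E_{i-1}). \tag{4}$$

For part 1, use one threshold neuron to recognize each image.

For part 2, compute the $A_i$ in the first layer and the $E_i$ in the second. After collecting terms, the coefficients in (4) lie in $\{0,\pm1\}$.

For part 3, we use the following result [23]. For fixed $s$, every DNF of width $s$ in $k$ variables is approximated pointwise within $\xi\le1/3$ by a polynomial of degree $O(k^{s/(s+1)}\log(1/\xi))$. Apply it to each $E_i$ with $\xi=1/(8t)$. By (4), we obtain a polynomial within $1/8$ of $f_p$, of degree $D=O(k^{s/(s+1)}\log k)$.

An affine rescaling puts its values in $[0,1]$ with margin $1/4$. Its Fourier coefficients are at most 1 in absolute value, so the absolute values of its monomial coefficients sum to at most $(3k+3)^D$. Each monomial is a threshold neuron.

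For part 4, take $g_p=\frac12+\sum_i\pm3^{-i}A_i$, with a plus sign exactly when $p\in P_i$. The first nonzero term exceeds the sum of all later ones by at least $3^{-t}/2$.

Part 5 uses specially designed activations, as in [24]. Let $u\in\{0,\dots,2^k-1\}$ be the number whose binary expansion is $z$. The functions $\sigma_0(u)=u/2^k$ and $\sigma_p(u)=(u+f_p(z))/2^k$ are nondecreasing in $u$, with values in $[0,1]$. They satisfy $f_p=2^k(\sigma_p-\sigma_0)$. ∎
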